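\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\elars}{LARS$^+$}
\newcommand{\pred}[1]{\mathsf{#1}}
\newcommand{\alarm}{\pred{alarm}}
\newcommand{\TL}{\mathbf{T}}
\newcommand{\EDB}{\mathcal{E}}
\newcommand{\bag}{\mathcal{B}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\birth}{\mathsf{b}}
\newcommand{\tfg}{\mathsf{tfgrnd}_{\TL}}
\newcommand{\TLWA}{\mathbf{L}^+_{\mathsf{TLWA}}}
\newcommand{\TCT}{\mathbf{L}^+_{\mathsf{TCT}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\allowdisplaybreaks

\title{Delay Bounds for Chasing Streams with Causal Existential Rules}
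\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-aware acyclicity lets existential rules invent values recursively, as long as the recursion moves along a stream. We ask how much earlier events could be detected if temporal weak acyclicity (TLWA) were replaced by a better criterion. We consider \elars{} programs that never write into the past. If their skolem chase grows by a polynomial of degree $c$ per time point, then every correct alarm obeys a lower bound, given by a form of treewidth in which an object of age $d$ weighs $c^{-d}$. Any criterion that certifies universal skolem chase termination of all temporal groundings forces such growth for some $c$. Conversely, for each recursively enumerable property closed under homomorphisms and time shifts, one TLWA program meets the bound up to an additive constant, after a warm-up. On streams with $r$ new objects per time point, a warm-up of $O(\log r)$ and a delay of $\log_c r+O(1)$ suffice for every homomorphism-closed \textsc{ExpTime} property, while one such property in \textsc{PTime} needs delay $\log_c r-O(1)$.
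\end{abstract}

\section{Introduction}

A stream reasoner should report an event soon after the data reveals it. A reasoner with existential rules must also limit the invention of values, or it may never finish its work on a time point. This paper is about the conflict between these two demands.

\citet{UKE22} combined existential rules with the stream formalism LARS \citep{BDE18} in a language called \elars{}. They ensure termination by grounding the time variables of a program and testing the result for weak acyclicity. This criterion, \emph{temporal weak acyclicity} (TLWA), accepts for instance the rules
\[
r_1{:}\ \pred{item}(X)\wedge\pred{item}(Y)\to\exists Z.\pred{tup}(X,Y,Z),
\qquad
r_2{:}\ @_T\,\pred{tup}(X,Y,Z)\wedge U{=}T{+}1\to @_U\,\pred{item}(Z).
\]
Their recursion is harmless because each round takes one time point. For the same reason, $d$ time points must pass before a single null can stand for $2^d$ newly arrived objects. Weak acyclicity is among the simplest of many termination criteria \citep{CG13}, and any of the others could be applied to the grounding instead. One may hope that a better criterion would remove the wait.

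Earlier work does not settle this. On static databases, all rule sets with a universally terminating skolem chase have the expressive power of Datalog \citep{Mar09,ZZY15,KMR19}. This applies to each fixed timeline, but does not relate the arrival of data to the time of an answer. The bound of \citeauthor{UKE22} on the nesting of nulls grows with the timeline, so it does not constrain data that arrives late in a long stream. \citet{LNSW23} study the decidability and complexity of DatalogMTL with existentials. \citet{RKCMH18} study delays in temporal Datalog, but theirs come from waiting for future input. The delays that we find occur although all relevant input is already there.

We consider \emph{causal} programs, which never derive a fact from later facts, and use them to monitor properties that are closed under homomorphisms. Our contributions are as follows.

\begin{itemize}
\item We show that, whichever criterion for universal skolem chase termination is applied to the groundings, the chase of a causal program grows per time point by a polynomial of some fixed degree $c$.

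\item For all causal monitors of degree $c$, we prove an unconditional lower bound on the time of the alarm. It holds for each individual stream, and combines treewidth with Kraft's inequality. Detecting unsolvable linear equations in $r$ new variables can take $\log_c r-O(1)$ time points, however long the stream has been running.

\item For each recursively enumerable, shift-invariant property, we construct a causal TLWA monitor of degree $c$ that meets the bound after a warm-up. From then on, no causal monitor of the same degree is faster by more than a constant, which depends only on that monitor. For \textsc{ExpTime} properties and $r$ new objects per time point, delay $\log_c r+O(1)$ is reached after only $O(\log r)$ time points.
\end{itemize}

Several of our tools are borrowed. The unravelling of derivations into structures of small treewidth goes back to \citet{FV98}. \citet{Gol76} used Kraft sums to determine the delay of a tree of gates whose inputs arrive at different times. \citet{DRR08} bound the number of objects on which a nested set can depend, and so prove that choiceless polynomial time needs deep nesting. Our hard instances are the Tseitin systems on expanders known from proof complexity \citep{Urq87}. Our monitor contains the counter of \citet{CGP10}, spread over time as by \citet{UKE22}.

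\section{\elars{}}\label{sec_lars}

We recall the language of \citet{UKE22}, in a form that makes the time of each fact explicit.

\smallskip\noindent\textbf{Syntax\;}
A \emph{simple atom} $p(\vec{x})$ has abstract variables and constants as arguments. A \emph{time term} is a time variable or a natural number, and an \emph{arithmetic atom} is $t_1\leq t_2$ or $t_1=t_2+t_3$ for time terms $t_i$. In a \emph{rule} $B\to\exists\vec{z}.H$, the body $B$ is a conjunction of arithmetic atoms and of atoms
\[
b,\qquad @_T\,b,\qquad \boxplus^n@_T\,b,\qquad \boxplus^n\Diamond b,\qquad \boxplus^n\Box b,
\]
where $b$ is simple or $\top$, $T$ is a time term, and $n\in\mathbb{N}$. The head $H$ is a conjunction of atoms $b$ and $@_T\,b$. The variables $\vec{z}$ are abstract. All other variables of $H$ occur in $B$ and form the \emph{frontier}. A \emph{program} is a finite set of rules.

\smallskip\noindent\textbf{Semantics\;}
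A \emph{timeline} is an interval $\TL=[0,h]$ of natural numbers. The \emph{timed atom} $p_s(\vec{x})$ says that $p(\vec{x})$ holds at time $s$. We fix a finite set $\EDB$ of input predicates, which do not occur in rule heads. A \emph{data stream} $D$ is a finite set of timed facts over $\EDB$ whose arguments are constants, called its \emph{objects}. It is a stream \emph{on $\TL$} if all its times are in $\TL$. We write $D_t$ and $D_{\leq t}$ for its facts at time $t$ and up to time $t$.

An \emph{instance} of a rule over $\TL$ is obtained as follows. Choose a current time $t\in\TL$, and values in $\TL$ for the time variables that make the arithmetic atoms true. Let $W_n=[\max(0,t-n),t]$, and replace
\begin{itemize}\itemsep0pt
\item $b$ by $b_t$, and $@_s\,b$ by $b_s$, which requires $s\in\TL$;
\item $\boxplus^n@_s\,b$ by $b_s$, which requires $s\in W_n$;
\item $\boxplus^n\Diamond b$ by $b_s$ for some $s\in W_n$, and $\boxplus^n\Box b$ by $\bigwedge_{s\in W_n}b_s$.
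\end{itemize}
Then delete the arithmetic atoms and the atoms $\top_s$. The instances of $P$ with a nonempty head form a finite set $P_\TL$ of ordinary existential rules.

The \emph{skolem chase} $\ch(R,F)$ of rules $R$ and facts $F$ is the closure of $F$ under $R$, after each existential variable of each rule has been replaced by its own function symbol, applied to the frontier. Terms that start with a function symbol are \emph{nulls}. For finite $R$ and $F$, the chase is finite iff its terms have bounded depth. The chase is a universal model. Hence, for a data stream $D$ on $\TL$ and a nullary predicate $q$, the entailment $P,D,t\models q$ holds iff $q_t\in\ch(P_\TL,D)$. We write $\ch_t(D)$ for the facts of this chase with time at most $t$, and set $\ch_{-1}(D)=\emptyset$.

\smallskip\noindent\textbf{Acyclicity\;}
The class $\mathbf{CT}$ contains the rule sets whose skolem chase is finite on every finite set of facts. The \emph{dependency graph} of a rule set has the predicate positions as nodes. In each rule, every body position of a frontier variable has an edge to each head position of that variable, and a \emph{special} edge to each position of an existential variable. The rule set is \emph{weakly acyclic} if no cycle contains a special edge, and it is then in $\mathbf{CT}$ \citep{FKMP05,Mar09}.

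\citeauthor{UKE22} first remove windows: $\boxplus^n\Box b$ becomes $b$, $\boxplus^n@_T\,b$ becomes $@_T\,b$, and $\boxplus^n\Diamond b$ becomes $@_U\,b$ for a fresh $U$. The instances of the resulting program are their \emph{temporal grounding} $\tfg(P)$, up to names and nullary atoms for $\top$. Since a monitor has to run for any length of time, we define
\begin{align*}
\TLWA&=\{P\mid \tfg(P)\text{ is weakly acyclic for all }\TL\},\\
\TCT&=\{P\mid \tfg(P)\in\mathbf{CT}\text{ for all }\TL\}.
\end{align*}
The second class contains everything that can be gained by replacing weak acyclicity with another sufficient condition for $\mathbf{CT}$, such as joint or model-faithful acyclicity.

\section{Monitoring with \elars{}}\label{sec_monitor}

A \emph{homomorphism} $f\colon A\to D$ between data streams maps objects to objects such that $p_s(\vec{a})\in A$ implies $p_s(f(\vec{a}))\in D$. We write $D^{+s}$ for $D$ with $s$ added to all times.

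\begin{definition}
A \emph{property} is a set $Q$ of nonempty data streams such that $A\in Q$ and $A\to D$ imply $D\in Q$. It is \emph{shift-invariant} if $D\in Q\Leftrightarrow D^{+s}\in Q$ for all $D$ and $s$. A program $P$ is a \emph{monitor} for $Q$ if, on every timeline, $P,D,t\models\alarm$ implies $D_{\leq t}\in Q$.
\end{definition}

Thus a monitor raises no false alarms, and we ask how soon it raises the true ones. When we state that an alarm is raised at time $t$, we mean that it is raised on every timeline that contains $t$ and the data.

\begin{example}\label{ex_xor}
Read $\pred{even}(x,y,z)$ and $\pred{odd}(x,y,z)$ as the equations $x+y+z=0$ and $x+y+z=1$ modulo~2. Let $Q_\oplus$ contain the streams whose equations, taken over all time points, have no common solution. This is a shift-invariant property, and Gaussian elimination decides it in polynomial time.
\end{example}

We ask two things of a monitor: that it can be evaluated one time point after the other, and that each such step is polynomial in the facts at hand.

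\begin{definition}\label{def_degree}
A program $P$ is \emph{causal} if no instance of its rules has a body atom that is later than one of its head atoms. It has \emph{update degree} $c$, for an integer $c\geq2$, if for every timeline $\TL$ there is a number $\gamma$ such that
\begin{equation}\label{eq_degree}
|\ch_t(D)|\leq\gamma\cdot\bigl(|\ch_{t-1}(D)|+|D_t|+1\bigr)^c
\end{equation}
for all data streams $D$ on $\TL$ and all $t\in\TL$.
\end{definition}

All programs without $@$ are causal, and so are the rules $r_1,r_2$ above. The factor $\gamma$ may depend on the timeline in any way, so a monitor may spend unlimited effort on work that is independent of the data. Only the exponent is fixed. Universal termination implies a fixed exponent, although it is required of each timeline separately:

\begin{restatable}{theorem}{thmDegree}\label{theo_degree}
Every causal program in $\TCT$ has update degree $c$ for some $c$.
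\end{restatable}

Intuitively, a causal program has only finitely many ways to behave within one time point. Each of them terminates universally, and so nests nulls only to a bounded depth.

\section{Delay}\label{sec_delay}

A \emph{tree decomposition} of a data stream $A$ is a finite rooted tree with a set $\bag_v$ of objects of $A$, called a \emph{bag}, at each node $v$. The objects of each fact must lie in a common bag, and the nodes whose bags contain a given object must be connected. Treewidth counts the objects in a bag. We weigh them by age instead. The \emph{birth} $\birth(a)$ of an object $a$ of $D$ is the first time at which it occurs in $D$.

\begin{definition}\label{def_witness}
Fix a property $Q$. A \emph{witness} for $D$ at time $t$ consists of a stream $A\in Q$, a homomorphism $f\colon A\to D_{\leq t}$, and a tree decomposition of $A$. Its \emph{size} is $|A|+\sum_v(1+|\bag_v|)$, and its \emph{$c$-weight} is
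\[
\max_v\sum_{x\in\bag_v}c^{-(t-\birth(f(x)))}.
\]
The \emph{Kraft time} $\tau_c(D)$ is the least $t$ at which $D$ has a witness of $c$-weight at most $1$.
\end{definition}

Waiting for one time point divides the weight of a witness by $c$, so $\tau_c(D)$ exists iff $D\in Q$. If all facts of $D$ arrive at time $s$, then $\tau_c(D)=s+\lceil\log_c w\rceil$, where $w\geq1$ is the least bound on the bag size of a witness.

\begin{example}\label{ex_triangle}
Let $Q$ say that the edges seen so far contain a closed walk of length three. Let $D$ consist of a directed triangle on $a_1,a_2,a_3$ at time $10$. Every witness has a bag that is mapped onto all three objects, so $\tau_2(D)=12$. If the edge from $a_1$ to $a_2$ also occurs at time $9$, then $\tau_2(D)=11$, since $\frac14+\frac14+\frac12=1$.
\end{example}

A rule with three variables detects triangles at once, so a monitor can beat the Kraft time by a constant. Our main result is that it cannot do more.

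\begin{restatable}{theorem}{thmLower}\label{theo_lower}
Let $P$ be a causal monitor of update degree $c$ for a property $Q$. There is a constant $e$ such that, on all timelines and for all $D$ and $t$,
\[
P,D,t\models\alarm\quad\text{implies}\quad t\geq\tau_c(D)-e.
\]
\end{restatable}

The idea is to replace each object $a$ by $n^{c^{\birth(a)}}$ copies. The input then grows at just the pace that \eqref{eq_degree} permits. A fact whose nulls involve too many young objects would have more copies than fit into the chase. Hence the objects in each fact satisfy Kraft's inequality up to a constant factor, and a derivation of the alarm unravels into a witness of bounded weight.

For the converse, let a Turing machine read a data stream as a list of facts, with times in binary and the objects numbered $1,2,\ldots$ in some order.

\begin{restatable}{theorem}{thmUpper}\label{theo_upper}
Let $c\geq2$, and let $M$ be a deterministic Turing machine that accepts exactly the streams of a property $Q$. There are a constant $\beta$ and a causal monitor $P_{M,c}\in\TLWA$ for $Q$, of update degree $c$, such that $P_{M,c},D,t\models\alarm$ whenever $D$ has a witness at $t$ for which
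\begin{itemize}\itemsep0pt
\item[(a)] the $c$-weight is at most $1$,
\item[(b)] the size $m$ satisfies $t\geq3\log_2m+\beta$, and
\item[(c)] $M$ accepts the stream $A$ within $2^{2^t}$ steps.
\end{itemize}
\end{restatable}

The program has no windows and a single existential rule, namely the $c$-ary version of $r_1$. By Kraft's theorem, a bag of weight at most $1$ fits into one null, with older objects placed deeper. Rules without existentials can then check a witness bag by bag.

Conditions (b) and (c) concern the time since the start of the stream, not the time since the data arrived. They are a warm-up, after which only (a) remains.

\begin{restatable}{theorem}{thmSteady}\label{theo_steady}
Let $Q$ be a recursively enumerable, shift-invariant property, and let $c\geq2$. There is a causal monitor $P^*\in\TLWA$ for $Q$, of update degree $c$, that raises the alarm on $D^{+s}$ at time $\tau_c(D^{+s})$, for every $D\in Q$ and all $s$ above a bound that depends on $D$.
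\end{restatable}

This answers our question. Take any causal monitor $P\in\TCT$ for such a property. By Theorem~\ref{theo_degree} it has an update degree $c$. By Theorems~\ref{theo_lower} and~\ref{theo_steady}, on every stream that starts late enough, $P$ is at most $e$ time points ahead of the TLWA monitor $P^*$ of the same degree. The constant $e$ depends only on $P$ and $c$, and one $P^*$ serves against all $P$ of degree $c$.

We finally determine the worst-case delay. A stream has \emph{rate} $r$ if at most $r$ objects are born at each time point.

\begin{restatable}{theorem}{thmRate}\label{theo_rate}
Let $c\geq2$.
\begin{itemize}\itemsep0pt
\item[(i)] For every property $Q$ in \textsc{ExpTime}, there are a constant $\beta'$ and a causal monitor in $\TLWA$ of update degree $c$ with the following guarantee. If $D$ has rate $r\geq2$ and $D_{\leq s}\in Q$, then the alarm is raised at all times $t\geq\max(s+\log_cr+1,\ \beta'\log_2r)$.
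\item[(ii)] For every causal monitor for $Q_\oplus$ of update degree $c$, there is a constant $e'$ such that the following holds for all $s$ and all large $r$. Some stream $D$ of rate $r$ has $D_{\leq s}\in Q_\oplus$, but causes no alarm before time $s+\log_cr-e'$, on any timeline.
\end{itemize}
\end{restatable}

After the warm-up, the delay thus depends on how many objects arrive together, and not on how many have accumulated. In the worst case, \textsc{PTime} properties take as long to detect as \textsc{ExpTime} properties.

\section{Limitations and Conclusion}\label{sec_limits}

TLWA alone does not cause delays, and neither does causality with a finite chase on all data streams.

\begin{restatable}{proposition}{propEscape}\label{prop_escape}
Every recursively enumerable, shift-invariant property $Q$ has a non-causal monitor $P'\in\TLWA$, and a causal monitor $P''$ whose chase is finite on all data streams, with the following guarantee. If $D_{\leq t}\in Q$, then both raise the alarm on $(D_{\leq t})^{+s}$ at time $t+s$, for all large $s$.
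\end{restatable}

The warm-up in Theorem~\ref{theo_steady} cannot be removed either.

\begin{example}
Let $K\subseteq\mathbb{N}$ be recursively enumerable and undecidable. Let $Q$ say that, at some time point, a directed walk with length in $K$ leads from an object marked as first to one marked as last. Let $D$ be a path of length $n$ at time $0$ with its ends so marked. Then $D\in Q$ iff $n\in K$, and in this case $\tau_c(D)\leq1$. A monitor with a finite chase that always raised the alarm by time $\tau_c(D)+e$ would decide $K$ on the timeline $[0,1+e]$.
\end{example}

Our monitors show what the language permits, and are not meant to be run: their factor $\gamma$ is doubly exponential in the length of the timeline. Also, our lower bound concerns the skolem chase only. With the standard chase, every decidable homomorphism-closed query can be evaluated within one time point \citep{BCKRT21}, though without a polynomial bound on the number of facts.

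\medskip\noindent\textbf{Conclusion.}
For causal monitors with polynomial skolem chase updates, the earliest time of an alarm after the warm-up is the Kraft time, up to an additive constant, and temporal weak acyclicity attains it. Stronger tests for universal termination accept more programs, but gain only a constant at a given update degree. It remains open whether the standard chase can be faster when its updates are also polynomial. Another open case is negation, for which our copying argument fails.

\appendix

\section{Proofs Section~\ref{sec_monitor}}

Let $P$ be causal. The \emph{stage} of an instance is the least time in its head. The stage of a null is that of the instance to which its outermost function symbol belongs. An instance of stage $s$ reads facts of time at most $s$ and writes facts of time at least $s$. By induction on the chase of a data stream, it follows that:
\begin{itemize}\itemsep0pt
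\item facts of time $s$, and facts produced by instances of stage $s$, contain only nulls of stage at most $s$;
\item the arguments of a null of stage $s$ are arguments of facts in $\ch_s(D)$.
\end{itemize}
The \emph{$t$-depth} of a null of stage $t$ is one more than the largest $t$-depth of its arguments, or $1$ if it has none. All other terms have $t$-depth $0$. The next proof applies the critical instance of \citet{Mar09} to a single time point.

\begin{lemma}\label{lem_depth}
For every causal $P\in\TCT$ there is a number $\delta$ such that, for all $\TL$, all $t\in\TL$ and all data streams $D$ on $\TL$, the terms of $\ch(P_\TL,D)$ have $t$-depth at most $\delta$.
\end{lemma}

\begin{proof}
First, $P_\TL\in\mathbf{CT}$. Indeed, each instance in $P_\TL$ has a counterpart in $\tfg(P)$ with the same head, the same frontier, and a subset of its body atoms. Replacing function symbols by those of the counterparts maps any chase of $P_\TL$ into a chase of $\tfg(P)$, and preserves depth.

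Fix $\TL$ and $t$. The \emph{shape} of an instance of stage $t$ is obtained by renaming each $p_s$ to $p^-$, $p^0$ or $p^+$, according to whether $s<t$, $s=t$ or $s>t$. Let $S$ be the set of these shapes. No $p^-$ occurs in a head of $S$, and no $p^+$ in a body. Let $C$ consist of the constants of $P$ and a fresh constant $*$. Let $F$ contain all facts over $C$ with predicates $p^-$ and $p^0$, for $p$ in $P$ or $\EDB$.

We claim that $\ch(S,F)$ is finite. Choose one instance of each shape, and let $F'$ contain all facts over $C$ with time at most $t$. Replace $p^0$ by $p_t$, and the function symbols of each shape by those of its chosen instance. By induction, this turns each rule application in $\ch(S,F)$ into one in $\ch(P_\TL,F')$. Here we use that $p^-$-facts are never derived, so they are over $C$ and are present in $F'$ at all times before $t$. Depth is preserved and $\ch(P_\TL,F')$ is finite, which proves the claim. Let $\delta_S$ be the largest depth of a term in $\ch(S,F)$.

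Now define a map $\mu$ on the terms of $\ch(P_\TL,D)$. It fixes the constants of $P$. It sends a null $g(\vec{z})$ of stage $t$ to $g'(\mu(\vec{z}))$, where $g'$ is the corresponding symbol of the shape. It sends all other terms to $*$. Extend $\mu$ to facts by renaming predicates as above. If a fact of time at most $t$ is in $D$ or is produced at a stage below $t$, then it has no null of stage $t$, so $\mu$ sends it into $F$. All other facts of time at most $t$ are produced at stage $t$. By induction, $\mu$ therefore turns every application of an instance of stage $t$ into an application of its shape in $\ch(S,F)$. The $t$-depth of a term $z$ is the depth of $\mu(z)$, and hence at most $\delta_S$.

As $\TL$ and $t$ vary, only finitely many shapes arise, and thus only finitely many sets $S$. Let $\delta$ be the largest $\delta_S$.
\end{proof}

\thmDegree*

\begin{proof}
Let $k\geq2$ bound the arities of predicates and the number of variables in a rule. Put $L=|\ch_{t-1}(D)|+|D_t|+1$. Hidden constants may depend on $P$ and $\TL$. Let $n_j$ count the terms of $t$-depth at most $j$ that are arguments of facts in $\ch_t(D)$.

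Such a term of $t$-depth $0$ is a constant of $P$, an object of $D_{\leq t}$, or a null of stage below $t$. The arguments of the latter are arguments of facts in $\ch_{t-1}(D)$. So $n_0=O(L^k)$. The arguments of a null of stage $t$ are arguments of facts in $\ch_t(D)$, so $n_{j+1}\leq n_0+O((n_j+1)^k)$. By Lemma~\ref{lem_depth}, there are $n_\delta=O(L^{k^{\delta+1}})$ terms in total. Hence $|\ch_t(D)|=O(L^c)$ for $c=k^{\delta+2}$, which does not depend on $\TL$.
\end{proof}

\section{Proofs Section~\ref{sec_delay}}

\subsection{The lower bound}

Let $\alpha\geq1$ bound the arities in $\EDB$. For a fact $F$ in the chase of $D$, let $O(F)$ be the set of objects that occur in $F$, at any depth inside its nulls, and that are not constants of $P$.

\begin{lemma}\label{lem_kraft}
If $P$ has update degree $c$ and $F\in\ch_t(D)$, then $\sum_{a\in O(F)}c^{\birth(a)-t}\leq\alpha c$.
\end{lemma}

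\begin{proof}
For $n\geq1$, give each object $a$ of $D$ a set of $n^{c^{\birth(a)}}$ fresh constants as copies, except that a constant of $P$ is its own only copy. Let $D^n$, on the same timeline, contain all facts obtained from facts of $D$ by replacing each argument by one of its copies.

Any choice of one copy per object is a homomorphism $D\to D^n$ that fixes the constants of $P$. Applied inside nulls, it maps $\ch_t(D)$ into $\ch_t(D^n)$. Choices that differ on $O(F)$ give different images of $F$. Therefore
\begin{equation}\label{eq_many}
|\ch_t(D^n)|\geq n^{\sum_{a\in O(F)}c^{\birth(a)}}.
\end{equation}
Now let $n$ grow, with $D$ and the timeline fixed. The objects of $D_s$ are born by time $s$, so $|D^n_s|=O(n^{\alpha c^s})$. By \eqref{eq_degree} and induction on $s$, starting from $\ch_{-1}(D^n)=\emptyset$, we get
\[
|\ch_s(D^n)|\leq\gamma\cdot\bigl(O(n^{\alpha c^s})+O(n^{\alpha c^s})+1\bigr)^c=O(n^{\alpha c^{s+1}}).
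\]
Comparing exponents with \eqref{eq_many} gives $\sum_{a\in O(F)}c^{\birth(a)}\leq\alpha c^{t+1}$.
\end{proof}

\thmLower*

\begin{proof}
Let $k$ be the number of constants in $P$, and let $\ell\geq1$ bound the number of body atoms of an instance. Window sizes are fixed in $P$, so $\ell$ does not depend on the timeline.

Take a finite proof tree for $\alarm_t$ in $\ch(P_\TL,D)$. Each node $v$ is labelled by a fact $F_v$. Either $v$ is an \emph{input leaf} and $F_v\in D$, or $F_v$ is obtained by one rule application from the labels of the children of $v$. By causality, all labels are in $\ch_t(D)$.

For an input leaf, let $O_v=O(F_v)$. For any other node, let $O_v$ be the union of the sets $O(F_w)$ over its children $w$. In both cases $O(F_v)\subseteq O_v$. By Lemma~\ref{lem_kraft},
\begin{equation}\label{eq_bag}
\sum_{a\in O_v}c^{\birth(a)-t}\leq\ell\alpha c.
\end{equation}

For each object $a$, the nodes $v$ with $a\in O_v$ induce a forest. Introduce a fresh constant $a^J$ for each component $J$ of this forest. Let $\theta_v$ send each $a\in O_v$ to the constant $a^J$ with $v\in J$, and fix the constants of $P$. Relabel every node $v$ by $\theta_v(F_v)$.

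If $w$ is a child of $v$, then $O(F_w)\subseteq O_v\cap O_w$, so $\theta_w(F_w)=\theta_v(F_w)$. The whole rule application at $v$ is thus renamed by the single map $\theta_v$, and remains a rule application. We obtain a proof tree for $\alarm_t$ from the set $A$ of new labels of input leaves. Since $P$ is a monitor and $A=A_{\leq t}$, we have $A\in Q$.

The map $f$ that sends $a^J$ to $a$ and fixes the constants of $P$ is a homomorphism $A\to D_{\leq t}$. Let $\bag_v$ contain those objects of $A$ that are in $\theta_v(O_v)$ or are constants of $P$. Each fact of $A$ is covered by the bag of its leaf. An object $a^J$ of $A$ occurs exactly in the bags of $J$, and any other object of $A$ occurs in all bags. So we have a witness at $t$.

Each constant of $P$ in $A$ is born by time $t$ and weighs at most $1$. By \eqref{eq_bag}, the witness has weight at most $\ell\alpha c+k$. For $e=\lceil\log_c(\ell\alpha c+k)\rceil$, it is a witness of weight at most $1$ at time $t+e$. Hence $\tau_c(D)\leq t+e$.
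\end{proof}

\subsection{The monitor}\label{app_monitor}

We present $P_{M,c}$ in five groups of rules, and describe the chase of each group as we go. The notation $B\leadsto H$ stands for the rule that puts $@_T$ before each atom of $B$, puts $@_U$ before each atom of $H$, and adds $U=T+1$ to the body. Rules that mention $p$ are included for every $p\in\EDB$.

\paragraph{Items.}
We use two abstract constants $\pred{0}$ and $\pred{1}$. A rule with body $\top$ asserts $\pred{item}(\pred{0})$, $\pred{item}(\pred{1})$, $\pred{min}(\pred{0})$, $\pred{succ}(\pred{0},\pred{1})$ and $\pred{max}(\pred{1})$, each under $@_0$. We add:
\begin{align}
p(\vec{X})&\to\pred{item}(X_j)\qquad\text{for each argument $X_j$}\label{r_obj}\\
\pred{item}(X_1)\wedge\dots\wedge\pred{item}(X_c)&\to\exists Z.\pred{tup}(X_1,\dots,X_c,Z)\label{r_tup}\\
\pred{tup}(\vec{X},Z)&\leadsto\pred{item}(Z)\wedge\pred{node}(\vec{X},Z)\\
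\pred{item}(X)&\leadsto\pred{item}(X)\\
\pred{node}(\vec{X},Z)&\leadsto\pred{node}(\vec{X},Z)
\end{align}
Let $g_s$ be the function symbol of \eqref{r_tup} at time $s$. The set $I_t$ of items at time $t$ consists of $\pred{0}$, $\pred{1}$, the objects born by time $t$, and the nulls $g_s(\vec{x})$ with $s<t$ and $\vec{x}\in I_s^c$. The $\pred{node}$-facts at time $t$ are the facts $\pred{node}(\vec{x},g_s(\vec{x}))$ for these nulls.

\paragraph{Numbers.}
We write $\pred{pair}(X,Y,Z)$ for $\pred{tup}(X,Y,\dots,Y,Z)$.
\begin{align*}
\pred{succ}(X,Y)&\to\pred{num}(X)\wedge\pred{num}(Y)\\
\pred{min}(X)\wedge\pred{pair}(X,X,Z)&\leadsto\pred{min}(Z)\\
\pred{max}(X)\wedge\pred{pair}(X,X,Z)&\leadsto\pred{max}(Z)\\
\pred{num}(X)\wedge\pred{succ}(Y,Y')\wedge\pred{pair}(X,Y,Z)\wedge\pred{pair}(X,Y',Z')&\leadsto\pred{succ}(Z,Z')\\
\pred{succ}(X,X')\wedge\pred{max}(Y)\wedge\pred{min}(Y')\wedge\pred{pair}(X,Y,Z)\wedge\pred{pair}(X',Y',Z')&\leadsto\pred{succ}(Z,Z')
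\end{align*}
Each step orders the pairs of the previous numbers lexicographically. Thus at time $t$, $\pred{succ}$ is a chain of $N_t=2^{2^t}$ items from $\pred{min}$ to $\pred{max}$. We identify them with $0,\dots,N_t-1$.

On structures with $\pred{succ}$, $\pred{min}$ and $\pred{max}$, Datalog with negated input atoms expresses every polynomial-time query \citep{Pap85,DEGV01}. If there are no other input relations, negation is not needed: inequality and the complements of the three relations are positively definable from the transitive closure of $\pred{succ}$. Consider, then, any condition on numbers $i_1,\dots,i_k<N$ that can be decided from $N,i_1,\dots,i_k$ in time polynomial in $N$. It is defined at every time $t$, for $N=N_t$, by fixed rules over fresh predicates, without existentials or temporal operators. We call such predicates \emph{numerical}, and include their rules without listing them.

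\paragraph{History.}
The numerical predicate $\pred{now}(S)$ says that $N=2^{2^S}$, so at time $t$ it holds exactly for $t$.
\begin{align*}
p(\vec{X})\wedge\pred{now}(S)&\to\pred{hist}_p(\vec{X},S)\\
\pred{hist}_p(\vec{X},S)\wedge\pred{min}(Y)\wedge\pred{pair}(Y,S,S')&\leadsto\pred{hist}_p(\vec{X},S')
\end{align*}
The pair $(0,s)$ is the number $s$ of the next time point. So $\pred{hist}_p(\vec{a},s)$ holds at time $t$ iff $p_s(\vec{a})\in D_{\leq t}$.

\paragraph{Addresses.}
An \emph{address} is a word $u$ over $\{1,\dots,c\}$. The subterm $z[u]$ of an item $z$ is given by $z[\varepsilon]=z$ and $g_s(x_1,\dots,x_c)[iu]=x_i[u]$, and is undefined otherwise. We number addresses bijectively by $\#\varepsilon=0$ and $\#(iu)=c\cdot\#u+i$. For $1\leq i\leq c$, the numerical predicate $\pred{child}_i(W,W')$ says that $W'=cW+i$.
\begin{align}
\pred{item}(X)\wedge\pred{min}(W)&\to\pred{at}(X,W,X)\label{r_at}\\
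\pred{node}(\vec{X},Z)\wedge\pred{child}_i(W,W')\wedge\pred{at}(X_i,W,Y)&\to\pred{at}(Z,W',Y)
\end{align}
By induction on $u$, $\pred{at}(z,\#u,y)$ holds at time $t$ iff $z\in I_t$, $\#u<N_t$ and $z[u]=y$.

\paragraph{Tests.}
A \emph{test} is an expression of the grammar
\[
\varphi::=\mathit{true}\ \mid\ p_s(u_1,\dots,u_k)\ \mid\ u\approx u'\ \mid\ (\varphi\wedge\varphi)\ \mid\ {\downarrow}\varphi,
\]
where $u$, $u'$ and the $u_j$ are addresses. At time $t$, a pair $(z,z')$ of items satisfies
\begin{itemize}\itemsep0pt
\item $p_s(u_1,\dots,u_k)$ if all $z[u_j]$ are defined and $p_s(z[u_1],\dots,z[u_k])\in D_{\leq t}$;
\item $u\approx u'$ if $z[u]$ and $z'[u']$ are defined and equal;
\item ${\downarrow}\varphi$ if $(z'',z)$ satisfies $\varphi$ for some item $z''$.
\end{itemize}
Conjunction and $\mathit{true}$ have their usual meaning.

A \emph{plan} consists of a data stream $A$ with numbered objects, a tree decomposition of $A$, and an address $u_v(x)$ for each node $v$ and each $x\in\bag_v$. For each node $v$, let $\varphi_v$ be the conjunction, in a fixed order, of
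\begin{itemize}\itemsep0pt
\item $p_s(u_v(x_1),\dots,u_v(x_k))$ for each $p_s(x_1,\dots,x_k)\in A$ with all $x_j$ in $\bag_v$;
\item $u_v(x)\approx u_w(x)$ for each $x\in\bag_v\cap\bag_w$, if $v$ has a parent $w$;
\item ${\downarrow}\varphi_{v'}$ for each child $v'$ of $v$.
\end{itemize}
The \emph{test of the plan} is $\varphi_v$ for the root $v$.

We write tests and plans as strings over a fixed alphabet, with times and objects in binary and addresses letter by letter. The \emph{code} of a string is the binary number that consists of a leading $1$ and one block of bits, of fixed length, per symbol. The alphabet has more than $c$ symbols and $\#u<(c+1)^{|u|}$. So the code of a test exceeds the codes of its proper subtests, and also the numbers $s$ and $\#u$ for its times and addresses.

The numerical predicates $\pred{isTrue}$, $\pred{isAtom}_p$, $\pred{isEq}$, $\pred{isAnd}$ and $\pred{isDown}$ say that their first argument codes a test of the respective form, with the other arguments as its components. Each of the following rules also has $\pred{item}(Z)\wedge\pred{item}(Z')$ in its body.
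\begin{align}
\pred{isTrue}(J)&\to\pred{ok}(J,Z,Z')\label{r_first}\\
\pred{isAtom}_p(J,S,\vec{W})\wedge\textstyle\bigwedge_j\pred{at}(Z,W_j,Y_j)\wedge\pred{hist}_p(\vec{Y},S)&\to\pred{ok}(J,Z,Z')\\
\pred{isEq}(J,W,W')\wedge\pred{at}(Z,W,Y)\wedge\pred{at}(Z',W',Y)&\to\pred{ok}(J,Z,Z')\\
\pred{isAnd}(J,J_1,J_2)\wedge\pred{ok}(J_1,Z,Z')\wedge\pred{ok}(J_2,Z,Z')&\to\pred{ok}(J,Z,Z')\\
\pred{isDown}(J,J_1)\wedge\pred{ok}(J_1,Z'',Z)&\to\pred{ok}(J,Z,Z')\label{r_last}
\end{align}
By induction on tests, $\pred{ok}(j,z,z')$ holds at time $t$ iff $j<N_t$ codes a test that the items $(z,z')$ satisfy.

Finally, $\pred{good}(J)$ says that $J$ codes the test of a plan that has a code below $N$ and whose stream $A$ is accepted by $M$ within $N$ steps. This predicate is numerical, as we can try all codes below $N$. The last rule is
\[
\pred{good}(J)\wedge\pred{ok}(J,Z,Z')\to\alarm.
\]

\thmUpper*

\begin{proof}
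\emph{Causality and acyclicity.}
Apart from the initial rule, whose instances have empty bodies, each rule reads one time point and writes to the same or the next one. So the program is causal, and a cycle in the dependency graph of $\tfg(P_{M,c})$ stays within one time point $t$. Every special edge at time $t$ starts at the position of $\pred{item}_t$. The only edges into this position from time $t$ are due to \eqref{r_obj}. They start at positions of input predicates, which have no incoming edges. Hence no cycle contains a special edge.

\emph{Update degree.}
Let $L=|\ch_{t-1}(D)|+|D_t|+1$. Each item at time $t$ is $\pred{0}$, $\pred{1}$, or an argument of a fact in $\ch_{t-1}(D)\cup D_t$. So $|I_t|=O(L)$. At time $t$, there are $|I_t|^c$ facts for $\pred{tup}$, at most $|I_t|$ each for $\pred{item}$ and $\pred{node}$, and at most $L$ each for the input and the history. There are at most $N_t|I_t|$ facts for $\pred{at}$ and at most $N_t|I_t|^2$ for $\pred{ok}$. The number of other facts is bounded in terms of $t$. As $c\geq2$, this gives \eqref{eq_degree}.

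\emph{No false alarms.}
Suppose that the alarm is raised at time $t$. Then some pair of items satisfies the test of a plan with $A\in Q$. Following the operators ${\downarrow}$ from the root, we find an item $z_v$ for each node $v$ such that $(z_v,z_w)$ satisfies $\varphi_v$. Here $w$ is the parent of $v$, and for the root $z_w$ is the second item of the given pair.

Each object $x$ of $A$ occurs in a fact, so $z_v[u_v(x)]$ is defined for some $v$. The nodes whose bags contain $x$ are connected. By the tests $\approx$, the term $z_v[u_v(x)]$ is therefore the same at all of them. Call it $f(x)$. Every fact of $A$ lies in a bag and is tested there, so $f$ is a homomorphism $A\to D_{\leq t}$. Hence $D_{\leq t}\in Q$.

\emph{Raising the alarm.}
Take a witness at $t$ that satisfies (a)--(c), with homomorphism $f$. For an object $x$ of $A$, let $d_x=t-\birth(f(x))$, so that $0\leq d_x\leq t$. By (a), $\sum_{x\in\bag_v}c^{-d_x}\leq1$ for each node $v$. The theorem of \citet{Kra49} states that there are then words $u_v(x)$ of length $d_x$ over $c$ letters, for $x\in\bag_v$, none of which is a prefix of another. These addresses turn the witness into a plan.

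Fix $v$. For addresses $u$ with $|u|\leq t$, define
\[
z(u)=\begin{cases}
f(x)&\text{if }u=u_v(x),\\
g_{t-|u|-1}(z(u1),\dots,z(uc))&\text{if $u$ is a proper prefix of some $u_v(x)$},\\
\pred{0}&\text{otherwise.}
\end{cases}
\]
In the first case, $f(x)$ is born at time $t-|u|$. By downward induction on $|u|$, we thus have $z(u)\in I_{t-|u|}$ for all $u$. So $z_v=z(\varepsilon)$ is an item at time $t$, and $z_v[u_v(x)]=f(x)$ for all $x\in\bag_v$. By induction from the leaves, $(z_v,z_w)$ satisfies $\varphi_v$, where $w$ is the parent of $v$, or $v$ itself for the root.

The plan and its test each consist of $O(m^2(t+1))$ symbols. By (b), $2^t\geq m^2\,2^{t/3}$ and $t\geq\beta$. So for a large enough constant $\beta$, both codes are below $N_t=2^{2^t}$. By (c), $\pred{good}$ holds for the code of the test, and the alarm is raised.
\end{proof}

\thmSteady*

\begin{proof}
Let $M$ subtract the least time in its input from all times, and then run an acceptor for $Q$. By shift-invariance, $M$ accepts exactly $Q$. Put $P^*=P_{M,c}$.

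The stream $A$ of a witness for $D^{+s}$ is nonempty and has only times of at least $s$. So shifting by $s$ is a bijection between the witnesses for $D$ and those for $D^{+s}$, and it preserves weight and size. Hence $\tau_c(D^{+s})=\tau_c(D)+s$. Fix a witness of weight at most $1$ for $D$ at $\tau_c(D)$. Its shift has a size independent of $s$, and $M$ accepts $A^{+s}$ in time polynomial in $\log(s+2)$. So (a)--(c) hold at time $\tau_c(D)+s$ for all large $s$.
\end{proof}

\subsection{Streams of bounded rate}

There is an $\epsilon>0$ such that, for all large even $n$, some 3-regular graph $G_n$ on $n$ vertices has at least $\epsilon|V|$ edges leaving every set $V$ of at most $n/2$ vertices \citep{Bol88}. In particular, $G_n$ is connected.

Let $D^{n,s}$ be the following stream, whose objects are the $3n/2$ edges of $G_n$. For each vertex, with incident edges $x,y,z$, it contains $\pred{even}_s(x,y,z)$, except that one vertex has $\pred{odd}_s(x,y,z)$ instead. The equations add up to $0=1$, so $D^{n,s}\in Q_\oplus$. The next lemma is the usual local consistency argument for Tseitin systems, which we include for completeness.

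\begin{lemma}\label{lem_tseitin}
Every witness for $D^{n,s}$ with respect to $Q_\oplus$ has a bag with at least $\epsilon n/2$ objects.
\end{lemma}

\begin{proof}
Call a set $X$ of edges \emph{small} if $|X|<\epsilon n/2$. Then $G_n-X$ has a component $C(X)$ with more than $n/2$ vertices. Otherwise, summing the edges that leave each component would give $2|X|\geq\epsilon n$. For small sets $X\subseteq Y$, we have $C(Y)\subseteq C(X)$.

Call an assignment of bits to a small set $X$ \emph{safe} if it extends to all edges so that exactly one equation is violated, at a vertex of $C(X)$. Flipping the bits along a path in $G_n-X$ moves this violation to any other vertex of $C(X)$. We obtain four facts:
\begin{itemize}\itemsep0pt
\item The empty assignment is safe, as the all-zero extension shows.
\item Restrictions of safe assignments are safe.
\item A safe assignment on $X$ extends to a safe assignment on every small $Y\supseteq X$, since we can move the violation into $C(Y)$.
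\item A safe assignment on $X$ satisfies each equation whose three edges are in $X$, since the vertex of this equation is isolated in $G_n-X$.
\end{itemize}

Suppose that a witness, with $f\colon A\to D^{n,s}$, has only bags of size below $\epsilon n/2$. Choose safe assignments $\sigma_v$ on $f(\bag_v)$ from the root downwards. For a child $w$ of $v$, restrict $\sigma_v$ to $f(\bag_v\cap\bag_w)$ and extend the result to $f(\bag_w)$. By connectedness, $\sigma_v(f(x))$ is the same for all $v$ with $x\in\bag_v$. These values solve every equation of $A$, which contradicts $A\in Q_\oplus$.
\end{proof}

\thmRate*

\begin{proof}
(i) Let $M$ decide $Q$ in exponential time, and use $P_{M,c}$. As a witness, take $A=D_{\leq s}$ with the identity and a single bag. At time $t\geq s+\log_cr+1$, its weight is at most
\[
r\sum_{j\leq s}c^{j-t}\leq2r\,c^{s-t}\leq1.
\]
The stream $A$ has at most $r(t+1)$ objects. So for a constant $k$, the witness has size at most $(r(t+1))^k$, and $M$ accepts $A$ within $2^{(r(t+1))^k}$ steps. Conditions (b) and (c) of Theorem~\ref{theo_upper} therefore follow from
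\[
t\geq3k\log_2r+\bigl(3k\log_2(t+1)+\beta\bigr).
\]
If $t\geq\beta'\log_2r$, then also $t\geq\beta'$. For large enough $\beta'$, each of the two summands is then at most $t/2$.

(ii) Let $n$ be the largest even number with $3n/2\leq r$, so that $n\geq r/2$ for large $r$. The stream $D^{n,s}$ has rate $r$, and all its objects are born at time $s$. By Lemma~\ref{lem_tseitin}, $\tau_c(D^{n,s})\geq s+\log_c(\epsilon r/4)$. Theorem~\ref{theo_lower} gives the claim with $e'=e+\log_c(4/\epsilon)$.
\end{proof}

\section{Proofs Section~\ref{sec_limits}}

\propEscape*

\begin{proof}
We modify the program $P^*$ of Theorem~\ref{theo_steady}, for $c=2$. Let $t'=t+s$ and $A=(D_{\leq t})^{+s}$. For large $s$, the objects of $A$ can be given distinct addresses of length $t'$. As in the proofs of Theorems~\ref{theo_upper} and~\ref{theo_steady}, $\pred{good}$ then holds at time $t'$ for the test of the resulting plan with one bag. It remains to provide, at time $t'$, a term that holds these objects at their addresses.

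For $P'$, we add the rules $p(\vec{X})\to@_0\,\pred{item}(X_j)$. All objects are now items from time $0$ on, so the required term is an item at time $t'$. The new edges of the dependency graph start at positions of input predicates and lie on no cycle. Hence $P'\in\TLWA$.

For $P''$, we instead add the causal rules
\begin{align*}
\pred{item}(X)\wedge\pred{num}(K)&\to\pred{lvl}(X,K),\\
\pred{lvl}(X_1,K)\wedge\pred{lvl}(X_2,K)\wedge\pred{succ}(K,K')&\to\exists Z.\pred{lvl}(Z,K')\wedge\pred{node}(X_1,X_2,Z).
\end{align*}
In \eqref{r_at} and \eqref{r_first}--\eqref{r_last}, we replace each atom $\pred{item}(Y)$ by $\pred{lvl}(Y,K_Y)$ with a fresh variable $K_Y$. Items and numbers are unchanged. On a data stream, $\pred{succ}$ is a finite chain at each time point, so the chase is finite. Since $t'<N_{t'}$, the new rules build every complete binary tree of depth $t'$ over $I_{t'}$ within time point $t'$. This includes the required term.

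Both programs are monitors. The proof that there are no false alarms needs only that $\pred{good}$ and the history are as described, and that the first two arguments of $\pred{at}$ determine the third. The former are unchanged. The latter holds because each null is still the last argument of at most one $\pred{node}$-fact per time point.
\end{proof}

\end{document}
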